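# Anderson Model without a Mobility Edge: Bounded-degree Trees with a Prescribed Phase Diagram in a Compact Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mott's argument forbids localized and extended states to share an energy. It is usually taken to imply that they fill separate intervals, which meet at mobility edges. We prove that this inference fails for the Anderson model with unit nearest-neighbor hopping and i.i.d. Gaussian potential, on suitably built inhomogeneous trees of bounded degree. Divide any compact rectangle of positive energies and disorder strengths into three Borel sets. Then there is a tree on which, for almost every disorder strength, the spectrum is almost surely absolutely continuous in the first set, singular continuous in the second and pure point in the third. If the division involves only the energy, this holds for every disorder strength in the rectangle. In particular, all three types can occur in every subinterval of the energy window, with no tuning of the disorder. The tree performs a likelihood test on its own potential, and a finite-volume conductance criterion converts the outcome into a spectral type.

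---

A mobility edge (ME) is an energy with localized states on one side and extended states on the other [1,2]. Mott's reason for expecting one is that a localized state degenerate with extended ones cannot survive a small change of the potential. This much is now a theorem: for independent potentials with a density, almost every energy carries a single nonrandom spectral type [3–5]. The theorem does not describe the resulting sets of energies. The usual picture assumes in addition that extensive disorder smooths them into intervals.

Das, Ghosh and Khaymovich [6] asked whether a short-range model with uncorrelated disorder can robustly do without an ME. They gave numerical and heuristic evidence for the tridiagonal $\beta$-ensemble at $\beta=N^{-\gamma}$. There the hopping depends on the matrix size $N$, and the extended states occupy a vanishing fraction of the chain. At fixed $\beta$ the infinite chain has only one spectral type [7]. Mixed spectra are known for rank-one perturbations [8], and for models in which disorder decays or is absent on a sublattice [9,10].

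For i.i.d. disorder on the Bethe lattice, absolutely continuous spectrum was established in [11,12]. At large degree, for a class of regular unbounded potentials, Aggarwal and Lopatto [13] proved that finitely many MEs separate intervals of pure type. Singular continuous spectrum occurs on certain one-ended trees [14]. We know of no earlier bounded-degree model with i.i.d. disorder in which localized and extended spectrum are interleaved on all scales.

In this Letter we show that, within a compact window, Mott's exclusion rule is the only constraint up to null sets. The model is
$$H_\lambda=A+\lambda V, \tag{1}$$
where $A$ is the adjacency matrix of a tree and the $V_x$ are independent standard Gaussians. Its phase diagram is symmetric under $E\to-E$, so we take $E>0$. We write $p=(E,\lambda)$ and $S^\lambda=\{E:(E,\lambda)\in S\}$.

**Theorem.** *Let $\mathcal W=I\times J$, where $I,J\subset(0,\infty)$ are compact intervals. There is $D=D(\mathcal W)$ such that, for every partition of $\mathcal W$ into Borel sets $S_{\rm ac},S_{\rm sc},S_{\rm pp}$, some deterministic tree with degrees at most $D$ has the following properties.*

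1. *For almost every $\lambda\in J$, almost surely, the spectrum of $H_\lambda$ is purely absolutely continuous in $S^\lambda_{\rm ac}$, purely singular continuous in $S^\lambda_{\rm sc}$ and pure point in $S^\lambda_{\rm pp}$.*
2. *If these three sets do not depend on $\lambda$, the same holds for every $\lambda\in J$.*
3. *For every $\lambda\in J$ and every Borel set $B\subset I$ of positive measure, the spectral projection of $H_\lambda$ on $B$ is almost surely nonzero.*

Using disjoint Cantor sets of positive measure, one can split $I$ into three Borel sets that each have positive measure in every subinterval. This gives:

**Corollary.** *For every such $\mathcal W$ there is a tree of bounded degree on which, for every $\lambda\in J$, almost surely each open subinterval of $I$ contains eigenvalues, absolutely continuous spectrum and singular continuous spectrum.*

The example passes Mott's test. Adding an independent i.i.d. Gaussian potential of strength $\epsilon$ only replaces $\lambda$ by $\sqrt{\lambda^2+\epsilon^2}$, so the coexistence persists as long as this value lies in $J$.

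Three ingredients enter the proof. First, finite side branches let us choose the law of the effective potential at a vertex. The logarithm of the transmission along a path is then close to a log-likelihood function of $p$, for a sample written into the geometry of the tree.

Second, by Gibbs' inequality a log-likelihood peaks at the parameter from which the sample was drawn. This yields arbitrarily selective filters at fixed degree and fixed disorder.

Last, mean Landauer conductances that grow without bound from one filter to the next force absolutely continuous spectrum. This criterion needs no self-similarity of the tree.

We begin with the spectral criteria. Root the tree at $o$, and let $H_x$ be the restriction of $H_\lambda$ to $x$ and its descendants. For $z=E+i\eta$ put
$$\Gamma_x=\langle x|(H_x-z)^{-1}|x\rangle,\qquad \Theta_x=\|(H_x-z)^{-1}|x\rangle\|.$$
Then $\operatorname{Im}\Gamma_x=\eta\Theta_x^2$ and, with sums over the children of $x$,
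$$\Gamma_x=\frac1{\lambda V_x-z-\sum_y\Gamma_y},\qquad \Theta_x^2=|\Gamma_x|^2\Big(1+\sum_y\Theta_y^2\Big). \tag{2}$$
Averaging over $V_x$ alone bounds the mean of $|\Gamma_x|^s$ by a constant $C_s$ for $0<s<1$.

Fix $\lambda$. For almost every $E$, almost surely, all $\Gamma_x$ have finite nonzero limits as $\eta\downarrow0$, and the $\Theta_x$ increase to limits in $(0,\infty]$. These limits satisfy (2), and exactly one of the following holds:
$$\text{(ac) }\operatorname{Im}\Gamma_o>0,\qquad\text{(sc) }\operatorname{Im}\Gamma_o=0,\ \Theta_o=\infty,\qquad\text{(pp) }\Theta_o<\infty. \tag{3}$$
By (2) each alternative is a tail event, so it has probability 0 or 1. We use two standard facts.

- If one alternative holds almost surely for almost every $E$ in a Borel set, then almost surely $H_\lambda$ has purely that type there. For the spectral measure of $|o\rangle$ this is Aronszajn–Donoghue theory with spectral averaging [3,15]. The spectral measures of all vertices are almost surely equivalent [4].
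- At fixed $\eta>0$ and bounded degree, altering the tree or the real potential beyond depth $n$ changes $\Gamma_o$ and $\Theta_o$ by at most $C_\eta e^{-c_\eta n}$. This follows from the Combes–Thomas estimate [15].

Our building blocks involve a finite set $\mathcal A\subset(0,\infty)$ and a large integer $R$, both depending only on $\mathcal W$. Put $t=1/R$. A *star* is a vertex with $R$ leaves as children. A *backbone vertex of type* $a\in\mathcal A$ has among its children $\lfloor a^2R\rfloor$ leaves and $R^2$ stars, called its pendants. It has at most $R$ other children. Its effective potential is $R\xi_x$, where
$$\xi_x=t\Big(\lambda V_x-E-\sum_{\text{pendants }y}\Gamma_y\Big).$$
The density of $\xi_x$ is bounded uniformly in large $R$ (Appendix A), so we may assume
$$\sup_{w\in\mathbb C}\mathbb E|R\xi_x-w|^{-1/4}\le\tfrac12. \tag{4}$$

As a tool we also use *contacts*. A contact is a terminal child whose $\Gamma$ is, by definition, $t$ times an independent standard Cauchy variable. It only shifts the potential of its parent, and the final tree has none. An *admissible tree* is a finite tree made of backbone vertices, their pendants and contacts. A single contact is admissible.

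Take a descending path $x_n,\dots,x_1,x_0$ in a finite tree at real energy. Let $v_j$ be $\lambda V_{x_j}-E$ minus the sum of $\Gamma_y$ over the children $y\ne x_{j-1}$ of $x_j$. The $v_j$ are independent, and (2) gives
$$M\binom{\Gamma_{x_0}}{1}=\frac{1}{\Gamma_{x_1}\cdots\Gamma_{x_n}}\binom{\Gamma_{x_n}}{1},\qquad M=T(v_n)\cdots T(v_1),\quad T(v)=\begin{pmatrix}0&1\\-1&v\end{pmatrix}. \tag{5}$$

A *filter* is a finite tree of backbone vertices with vacant places for children, called *sockets*. Once the sockets are filled, set
$$\mathcal G(s;p)=\sum_{\text{sockets }x}\mathbb E\|M_x\|^{-s},$$
where $M_x$ belongs to the path from the root to $x$. Up to a bounded factor, $\mathcal G(2;p)$ is the sum of the mean Landauer transmissions to the individual sockets.

**Proposition 1** (Appendices A–C). *There are $c,C,m_0>0$ and $s_0\in[\frac12,1)$, depending only on $\mathcal W$, with the following property. For every nonempty compact $K\subset\mathcal W$ and every $m\ge m_0$ there is a filter $F_m(K)$, of depth at most $Cm$ and with all sockets at one depth $\ge2$, such that for any admissible trees in the sockets*
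$$\mathcal G_m(2;p)\ge\exp(\tfrac12m^{2/3})\qquad(p\in K), \tag{6}$$
$$\mathcal G_m(s;p)\le\exp\big(Cm^{2/3}+Cm(1-s)^2-cm\operatorname{dist}(p,K)^2\big)\qquad(p\in\mathcal W,\ s_0\le s<1). \tag{7}$$

Start from $F_{m_0}(K)$ and, for each $m$, put a copy of $F_{m+1}(K)$ in every socket of every copy of $F_m(K)$. Call the resulting infinite tree $\mathcal B(K)$. Let $\mathcal B_N(K)$ be the finite tree obtained by stopping at generation $N$ and filling the last sockets with backbone vertices that have only pendants.

**Proposition 2** (Appendices D and E). *If $m_0$ is large enough, then:*

*(a) For every $\lambda$ and almost every $E\in K^\lambda$, alternative (ac) holds almost surely on $\mathcal B(K)$.*

*(b) For every $L$, the root of $\mathcal B_N(K)$ satisfies $\sup_\lambda\int_{K^\lambda}\mathbb P(\Theta\le L)\,dE\to0$ as $N\to\infty$.*

*(c) For every $\delta>0$ there is $C_*(\delta)<\infty$, independent of $K$ and $N$, such that $\mathbb E\Theta^{1/4}\le C_*(\delta)$ at the roots of $\mathcal B(K)$ and $\mathcal B_N(K)$ whenever $\operatorname{dist}(p,K)\ge\delta$.*

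*Proof of the Theorem.* Choose increasing compact sets $K_j\subset S_{\rm ac}$ and $K_j'\subset S_{\rm sc}$ that exhaust these sets up to measure zero. Choose $\delta_j>0$ so that
$$\big|\{p\in\mathcal W:0<\operatorname{dist}(p,K_j\cup K_j')<\delta_j\}\big|\le2^{-j}.$$
By Borel–Cantelli, almost every $p\in S_{\rm pp}$ has distance at least $\delta_j$ from $K_j\cup K_j'$ for all large $j$.

Discard the exceptional null sets. Their sections are null for almost every $\lambda$. In case 2 we take $K_j$ and $K'_j$ to be products with $J$, and the sections are null for every $\lambda$.

Choose increasing $n_j$ with $2^{-n_j}C_*(\delta_j)\le2^{-j}$. By Proposition 2(b), choose $N_j$ so that the root of $\mathcal B_{N_j}(K_j')$ satisfies
$$\sup_\lambda\int_{(K'_j)^\lambda}\mathbb P(\Theta\le e^{2jn_j})\,dE\le1/j. \tag{8}$$
The tree is a ray $o=o_1,o_2,\dots$ of backbone vertices, with $\mathcal B(K_j)$ and $\mathcal B_{N_j}(K_j')$ attached to $o_{n_j}$. Branches with an empty set are omitted. Hanging large finite pieces of a conducting tree on a ray to obtain singular continuous spectrum is an idea from [14].

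Put $\Pi_n=\Gamma_{o_1}\cdots\Gamma_{o_n}$. With $y$ running over the children of $o_n$ off the ray,
$$\Theta_o^2=\sum_n|\Pi_n|^2\Big(1+\sum_y\Theta_y^2\Big). \tag{9}$$
Iterating (2) gives "$\ge$". If the right side is finite, the pointwise limit $\psi$ of $(H_\lambda-z)^{-1}|o\rangle$ has $\|\psi\|^2$ bounded by it and solves $(H_\lambda-E)\psi=|o\rangle$. Hence $\Theta_o\le\|\psi\|$, which gives "$\le$".

*The set $S_{\rm ac}$.* By Proposition 2(a), some branch has $\operatorname{Im}\Gamma>0$ at its root. By (2) this passes to $o$.

*The set $S_{\rm pp}$.* Apply (4) successively at $o_1,\dots,o_{n-1}$, and then average over $V_{o_n}$. Pendants have bounded $\mathbb E\Theta^{1/4}$ by (2). Thus (9) gives
$$\mathbb E\Theta_o^{1/4}\le C\sum_n2^{-n}\Big(1+\sum_y\mathbb E\Theta_y^{1/4}\Big).$$
By Proposition 2(c) every term is finite, and the branches at $o_{n_j}$ contribute $O(2^{-j})$ for large $j$. So (pp) holds.

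*The set $S_{\rm sc}$.* Here $p\notin K_j$ for all $j$, so every child off the ray has $\Theta<\infty$ and real $\Gamma$. Therefore $\operatorname{Im}\Gamma_o=|\Pi_n|^2\operatorname{Im}\Gamma_{o_{n+1}}$. By (4), $\mathbb E(\operatorname{Im}\Gamma_o)^{1/8}\le C2^{-n}$ for every $n$, so $\operatorname{Im}\Gamma_o=0$.

On the other hand, (2) gives $\mathbb E|\Gamma_x|^{-1/2}\le C$. Markov's inequality for $\sum_{i\le n}\log^+(1/|\Gamma_{o_i}|)$ then yields $\mathbb P(|\Pi_n|\le e^{-jn})\le C/j$. With (8) and (9), for $i\le j$,
$$\int_{(K'_i)^\lambda}\mathbb P(\Theta_o\le e^{jn_j})\,dE\le C/j .$$
Letting $j\to\infty$ gives $\Theta_o=\infty$, so (sc) holds. This proves statements 1 and 2.

*Statement 3.* Let $\mu_x$ be the spectral measure of $|x\rangle$. Its Stieltjes transform is $(\lambda V_x-z-\Sigma_x(z))^{-1}$, where $\Sigma_x$ is the Stieltjes transform of a measure of mass at most $D$ that does not involve $V_x$.

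The $V_x$-average of $\mu_x$ has density $\phi(E+\Sigma_x(E+i0))$. Here $\phi$ is the harmonic extension of the density of $\lambda V_x$, which is positive and continuous on the closed upper half-plane. By the weak-$L^1$ bound for Stieltjes transforms [15], $|\Sigma_x(E+i0)|\le CD/|B|$ on at least half of $B$. So the $V_x$-average of $\mu_x(B)$ is at least a deterministic constant $c_B>0$.

Let $\Omega$ be the event that all $\mu_x(B)$ vanish. Approximate it within probability $\epsilon$ by an event $\Omega'$ that involves finitely many potentials, and take $x$ outside them. Then
$$c_B\,\mathbb P(\Omega')\le\mathbb E[1_{\Omega'}\mu_x(B)]\le\epsilon .$$
Hence $\mathbb P(\Omega)=0$. ∎

In conclusion, short-range hopping, bounded degree and uncorrelated disorder of fixed strength do not by themselves produce a mobility edge. Any derivation of one must use something more, such as homogeneity of the graph. Spatial inhomogeneity, which was singled out in [6], is central to our construction. Our degree bound is very large, and we claim nothing about $\mathbb Z^d$. It would be interesting to know whether such interleaving can occur on a vertex-transitive graph.

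## Appendix A: Effective potentials

Constants in this appendix do not depend on $R$. Write $\langle u\rangle=(1+u^2)^{1/2}$ and $\omega(u)=\langle u\rangle^{-2}$. For $\operatorname{Im}\zeta>0$, let $c_\zeta(u)=\operatorname{Im}\zeta/(\pi|u-\zeta|^2)$ be the Cauchy density.

Let $\mathcal S$ be the space of functions $F(u;p)$ for which $F/\omega$ is smooth in $(\arctan u,p)\in(\mathbb R/\pi\mathbb Z)\times\mathcal W$, with the $C^\infty$ topology. It contains the density of $X=\lambda V_x-E$. Passing from the density of a variable $Y$ to that of $-1/Y$ rotates the circle, so it acts continuously on $\mathcal S$.

The elements of $\mathcal S$ are the smooth functions with a termwise differentiable asymptotic expansion in $u^{-2},u^{-3},\dots$ common to $\pm\infty$. The Fourier transform is therefore a topological isomorphism from $\mathcal S$ onto the functions of $k$ that are continuous, and Schwartz on each closed half-line, smoothly in $p$. In one direction, subtract multiples of $(u+i)^{-j}$, $j\ge2$. In the other, integrate by parts on each half-line.

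**Lemma 1.** *Let $Y_n$ have densities $h_n\to h$ in $\mathcal S$, with $h(0;p)>0$, and let $N=N_n\to\infty$. The density of the average of $N$ independent copies of $-1/Y_n$ converges in $\mathcal S$ to $c_{g[h]}$, where*
$$g[h]=-\int\frac{h(u)\,du}{u+i0}.$$

*Proof.* Let $\varphi_n$ be the characteristic function of $-1/Y_n$. Uniformly in $n$ and $p$, we have $\varphi_n(k)=1+ikg[h_n]+O(k^2)$ for $k\ge0$. Hence $\varphi_n(k/N)^N\to e^{ikg[h]}$ for $k\ge0$.

For large $n$ we also have $|\varphi_n(k)|\le(1+|k|)^{-c}$. Near zero this follows from $\operatorname{Im}g[h]=\pi h(0)>0$. On compact sets away from zero it holds because the limit law has a density, and at infinity it follows from rapid decay.

Now differentiate $\varphi_n(k/N)^N$ a total of $r$ times in $(k,p)$. Each differentiated factor is $O((1+|k|)/N)$, because $\varphi_n(0)\equiv1$. The result is therefore at most
$$C_r(1+|k|)^r(1+|k|/N)^{-c(N-r)}.$$
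Since $(1+|k|/N)^N$ increases with $N$, every Schwartz seminorm is eventually bounded. Arzelà–Ascoli turns pointwise convergence into convergence in every seminorm. ∎

Let $g(p)$ be $g[h]$ for the density $h$ of $X$, and put $\zeta(p)=-1/g(p)$. Explicitly,
$$g=\lambda^{-1}e^{-y^2/2}\Big(\int_0^ye^{v^2/2}\,dv+i\sqrt{\pi/2}\Big),\qquad y=E/\lambda .$$
The argument of $g$ depends only on $y$ and has nonzero derivative, while $|g|\propto1/\lambda$ at fixed $y$. So $p\mapsto\zeta(p)$ is an injective immersion of $\mathcal W$ into an open quadrant.

Adding an independent copy of $tX$ does not affect limits in $\mathcal S$, since its characteristic function tends to 1 with bounded derivatives. By Lemma 1, the density of $t/\Gamma$ at the center of a star tends to $c_g$.

The stars contribute to $\xi_x$ an average of $R^2$ copies of $-1/(t/\Gamma)$. Since $g[c_g]=-1/g$, a second use of Lemma 1 gives the limit $c_\zeta$. The pendant leaves contribute $c_{a^2g}$. Thus the density $f_{a,R}$ of $\xi_x$ satisfies
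$$f_{a,R}\to f_a:=c_{\zeta-a^2/\zeta}\ \text{ in }\mathcal S,\qquad f_a(0;p)=\tfrac12\big[c_\zeta(a)+c_\zeta(-a)\big]. \tag{A1}$$

Next we include the other children. With $u_x=t/\Gamma_x$, the recursion reads $u_x=\xi_x-\sum_yt^2/u_y$. Define
$$|F|_\omega=\sup_{u,p}\frac{|F|}{\omega},\qquad \|F\|_r=\max_{|\alpha|\le2,\ i\le r}|\partial_p^\alpha\partial_u^iF|_\omega .$$

**Lemma 2.** *Let $\mathcal A$ be finite. Let $\rho$ be the density of $\xi_x-\sum_yt^2/u_y$, where $x$ has type $a$ and $y$ runs over the roots of at most $R$ independent admissible trees. Then $\|\rho-f_a\|_1\to0$ as $R\to\infty$, uniformly in these trees. In particular $c\omega\le\rho\le C\omega$ for large $R$.*

*If the trees are replaced by other admissible trees, so that the densities $h_y$ of $u_y$ become $h_y'$, then for large $R$*
$$|\rho-\rho'|_\omega\le\tfrac12\max_y|h_y-h_y'|_\omega. \tag{A2}$$

*Proof.* Assume, by induction on depth, that $\|h_y\|_0\le C_0:=1+\max_a\|f_a\|_0$. This holds for contacts. The density $\nu_y(v)$ of $-t^2/u_y$ and its $p$-derivatives of order at most 2 are then bounded by $C_0\kappa(v)$, where $\kappa(v)=t^2/(t^4+v^2)$.

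If $|F|,|F'|\le\omega$, then splitting the integral at $|v|=1$ gives
$$\int|F(u-v)-F(u)|\,\kappa(v)\,dv\le C\epsilon\,\omega(u),\qquad\epsilon=t^2\log R. \tag{A3}$$
Taking $F=\omega$ gives $\nu_y*\omega\le(1+C\epsilon)\omega$. As $R\epsilon\to0$, convolution with at most $R$ of the $\nu_y$ at most doubles $|\cdot|_\omega$.

The measures $\nu_y-\delta_0$ and $\partial_p^\alpha\nu_y$, $\alpha\ne0$, have total mass zero. By (A3), convolution with one of them gains a factor $C\epsilon$ at the cost of one $u$-derivative.

Expand the $p$-derivatives of $\rho=f_{a,R}*\nu_1*\cdots*\nu_k$. Telescope the term in which no $\nu_y$ is differentiated. There are $O(R)$ terms with one measure of mass zero and $O(R^2)$ terms with two. Hence
$$\|\rho-f_{a,R}\|_1\le C(R\epsilon+R^2\epsilon^2)\|f_{a,R}\|_3\to0 .$$
With (A1), this proves the first claim and closes the induction.

For (A2), replace the $\nu_y$ one at a time. Each difference $\nu_y-\nu_y'$ has mass zero and is bounded by $|h_y-h'_y|_\omega\,\kappa$. The total factor is $CR\epsilon\le\frac12$. ∎

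## Appendix B: Transmission along a path

The integral operator below is that of Abou-Chacra, Thouless and Anderson [16], studied at large degree in [13,17]. We need control of inhomogeneous products, with two derivatives in $p$. Put
$$\Lambda=4\log R,\qquad L_a(p)=\log f_a(0;p).$$

**Lemma 3.** *Consider a path as in (5) in an admissible tree, avoiding pendants. Let $x_j$ have type $a_j$, and let $\rho_j$ be the density of $tv_j$. For large $R$ there are functions $b_j(p)$, with $b_j$ determined by $\rho_1,\dots,\rho_j$, such that*
$$\|b_j-\log(t\Lambda)-L_{a_j}\|_{C^2(\mathcal W)}\to0\qquad(R\to\infty), \tag{B1}$$
*uniformly in $j$, the path and the tree. With $b=\sum_{j=1}^nb_j$,*
$$\log\mathbb E\|M\|^{-s}\le b+C_R+C_Rn(1-s)^2\qquad(1-1/\Lambda\le s<1), \tag{B2}$$
$$\log\mathbb E\|M\|^{-2}\ge b-C_R\sqrt n\log n\qquad(n\ge4\Lambda^2). \tag{B3}$$

*Proof.* Write $s=1+\sigma/\Lambda$ with $|\sigma|\le1$, and assume $\Lambda\ge4$. Let
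$$Z(s)=\mathbb E\int\|Me\|^{-s}\,de,$$
where $de$ is the uniform probability measure on unit vectors.

*Step 1: a recursion for $Z$.* Take $e=(1,w_0)/\langle w_0\rangle$ with $w_0$ standard Cauchy, and set $w_j=v_j-1/w_{j-1}$. Then $M(1,w_0)^T=w_0\cdots w_{n-1}(1,w_n)^T$. In the variables $tw_j$ this gives
$$Z(s)=\int Q_n(u)\langle u/t\rangle^{-s}\,du,\qquad Q_0(u)=\frac R\pi\langle u/t\rangle^{s-2},\qquad Q_j=t^s\mathcal K_jQ_{j-1},$$
where
$$\mathcal K_jQ(u)=\int\rho_j(u+t^2/y)\,|y|^{-s}Q(y)\,dy .$$

*Step 2: $\mathcal K_j$ is nearly of rank one.* Let $\|Q\|_*$ be the supremum of $\langle u\rangle^{1/2}|\partial Q|$ over $(u,p,\sigma)$ and over derivatives $\partial$ in $(p,\sigma)$ of order at most 2. Define
$$\ell(Q)=\Lambda^{-1}\int_{t^2\le|y|\le1}|y|^{-s}Q(y)\,dy .$$
On this range, $|y|^{-s}$ and its $\sigma$-derivatives are $O(1/|y|)$. So $\|\ell(Q)\|_{C^2}\le C\|Q\|_*$. Also $\ell(1)=\int_0^1e^{\sigma r/2}dr$. We claim that
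$$\|\mathcal K_jQ-\Lambda\,\ell(Q)\rho_j\|_*\le C\|Q\|_*, \tag{B4}$$
with $C$ independent of $R$. Take $\|Q\|_*=1$, use Lemma 2, and split the integral into three parts.

- The range $|y|>1$ contributes at most $C\omega(u)\int_1^\infty y^{-5/4}(1+\log y)^2dy$.
- For $t^2\le|y|\le1$, replacing $\rho_j(u+t^2/y)$ by $\rho_j(u)$ costs at most $C\omega(u)\int_{t^2}^1t^2y^{-2}dy$.
- For $|y|<t^2$, put $v=t^2/y$. Since $t^{2-2s}$ is bounded, the contribution is at most
$$C\int_{|v|>1}\omega(u+v)|v|^{-3/4}(1+\log|v|)^2dv\le C\langle u\rangle^{-1/2}.$$

The logarithms account for the $\sigma$-derivatives. This proves (B4).

Let $P_j=Q_j/\ell(Q_j)$. Then $\|P_0\|_*\le C$, because the range $t^2\le|y|\le t$ gives $\ell(\langle\cdot/t\rangle^{s-2})\ge c$. Suppose $\|P_{j-1}\|_*\le C_1$. By (B4),
$$\Lambda^{-1}\mathcal K_jP_{j-1}=\rho_j+O(C_1/\Lambda)\quad\text{in }\|\cdot\|_* .$$
Since $\rho_j$ and its $p$-derivatives are Lipschitz in $u$,
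$$\beta_j:=\ell(\Lambda^{-1}\mathcal K_jP_{j-1})=\rho_j(0)\,\ell(1)+O\big((1+C_1)/\Lambda\big)\quad\text{in }C^2 .$$
For large $R$, the norm of $P_j=\Lambda^{-1}\mathcal K_jP_{j-1}/\beta_j$ is therefore bounded by a constant that does not depend on $C_1$. Taking $C_1$ larger than this constant and than $\|P_0\|_*$ closes the induction.

Moreover, $P_n\ge0$ everywhere and $P_n\ge c$ on $[-1,1]$. Consequently
$$\log Z(s)=\sum_{j=1}^n\log(t^s\Lambda\beta_j)+O_R(1). \tag{B5}$$
Let $b_j$ be the $j$th summand at $\sigma=0$. Then (B1) follows from Lemma 2.

*Step 3: symmetry.* For $M\in SL_2(\mathbb R)$, the map $e\mapsto Me/\|Me\|$ has Jacobian $\|Me\|^{-2}$, and $M^{-1}$ has the same singular values as $M$. This gives the classical identity $Z(s)=Z(2-s)$.

Average (B5) over $\pm\sigma$. The summands have bounded second $\sigma$-derivatives, so
$$|\log Z(s)-b|\le C_R+C_Rn(1-s)^2. \tag{B6}$$
We have $\|M\||\cos\theta|\le\|Me\|\le\|M\|$, where $\theta$ is the angle between $e$ and the most expanded direction. Hence, for $s<1$,
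$$\mathbb E\|M\|^{-s}\le Z(s)\le\frac{C}{1-s}\,\mathbb E\|M\|^{-s}.$$
This proves (B2).

Finally, $\phi(s)=\log\mathbb E\|M\|^{-s}$ is convex. Put $s_k=1-k/\sqrt n$. The last two displays give $\phi(s_1)\ge b-C_R\log n$ and $\phi(s_2)\le b+C_R$. Therefore
$$\phi(2)\ge\phi(s_1)+(2-s_1)\sqrt n\,\big(\phi(s_1)-\phi(s_2)\big)\ge b-C_R\sqrt n\log n .\qquad∎$$

## Appendix C: Construction of the filters

For $p_0\in\mathcal W$ write
$$\Delta\Phi(p)=\Phi(p)-\Phi(p_0)-\nabla\Phi(p_0)\cdot(p-p_0).$$
The next lemma concerns only the limits $f_a$, so it fixes $\mathcal A$ before $R$ is chosen.

**Lemma 4.** *There are a finite set $\mathcal A\subset(0,\infty)$, an integer $d$ and $c>0$ with the following property. For every $p_0\in\mathcal W$ and every unit vector $e\in\mathbb R^2$ there is a word $a_1,\dots,a_d\in\mathcal A$ such that $\Phi=\sum_iL_{a_i}$ satisfies*
$$e\cdot\nabla\Phi(p_0)\ge2c,\qquad\Delta\Phi(p)\le-2c|p-p_0|^2\quad(p\in\mathcal W). \tag{C1}$$

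*Proof.* By (A1),
$$\pi_p(a):=2f_a(0;p)=\frac{2\operatorname{Im}\zeta}{\pi}\,\frac{a^2+|\zeta|^2}{|a^2-\zeta^2|^2}$$
is a probability density on $a>0$. The map $a\mapsto L_a+\log(1+a^2)$ extends continuously from $[0,\infty]$ to $C^2(\mathcal W)$.

As a rational function of $a$, the density $\pi_p$ has four distinct poles $\pm\zeta,\pm\bar\zeta$, so it determines $p$. Its derivative in any nonzero $p$-direction has a double pole at $\zeta$, so the Fisher information matrix $\mathcal I(p)$ is positive definite. Gibbs' inequality, Taylor expansion near $p=p_0$ and compactness now give
$$\int\pi_{p_0}\big(L_a(p)-L_a(p_0)\big)\,da\le-c_1|p-p_0|^2,\qquad\int\pi_{p_0}\nabla L_a(p_0)\,da=0,$$
with $c_1>0$ uniform on $\mathcal W\times\mathcal W$.

For small $\theta>0$, let $\bar\Phi$ be the mean of $L_a$ under the probability density $\pi_{p_0}(a)\,(1+\theta\,e\cdot\nabla L_a(p_0))$. Then
$$\nabla\bar\Phi(p_0)=\theta\,\mathcal I(p_0)e,\qquad\Delta\bar\Phi\le(-c_1+C\theta)|p-p_0|^2 .$$
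Fix $\theta$ with $C\theta\le c_1/2$. Move the mass to a fine finite grid $\mathcal A$ and round the weights to multiples of $1/d$. Up to an additive constant, this changes $\bar\Phi$ by an arbitrarily small amount in $C^2$, uniformly in $p_0$ and $e$. Multiplying by $d$ gives (C1). ∎

*Proof of Proposition 1.* Fix $R$ large. From now on constants may depend on $R$.

*One target point.* Given $p_0$, we build a spherically symmetric tree from the bottom up, with contacts at level 0. A vertex at level $j$ is a backbone vertex of type $a_j$ with $k_j\in\{1,R\}$ children at level $j-1$. Let $U=\sum_j(b_j+\log k_j)$, summed over the levels built so far. Adding levels does not change the earlier terms.

We add $m$ groups of $d$ levels according to two rules.

- The types form a word from Lemma 4, with $e$ opposite to the current $\nabla U(p_0)$. If this gradient vanishes, $e$ is arbitrary.
- All $k_j$ in the group equal $R$ if the current $U(p_0)$ is at most $m^{2/3}$. Otherwise they equal 1.

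By (B1), for large $R$ each group adds to $U$ a function with bounded $C^2$ norm that satisfies (C1) with $c$ in place of $2c$. Thus $|\nabla U(p_0)|^2$ changes by at most $-2c|\nabla U(p_0)|+C$ at each step, and stays bounded.

The value $U(p_0)$ changes by $d\log\Lambda$ or by $d\log(t\Lambda)$, up to an error bounded independently of $R$. For large $R$ the first change is at least 1 and the second at most $-1$. After $m$ groups, $U(p_0)$ is therefore within $C$ of $m^{2/3}$. Altogether,
$$m^{2/3}-C-Cm|p-p_0|^2\le U(p)\le m^{2/3}+C-cm|p-p_0|^2. \tag{C2}$$

*A compact target set.* Choose $2^q$ points of $K$, with repetitions allowed and $2\le2^q\le Cm$, so that every point of $K$ lies within $m^{-1/2}$ of one of them. Join the corresponding trees by a binary tree with $q$ levels of backbone vertices. Let $F_m(K)$ be the result, with sockets at the places of the contacts.

The extra levels add $O(\log m)$ to each sum $b$. Each constituent tree has $\prod_jk_j$ sockets. With contacts in the sockets, (B2) and (C2) give (7), with $s_0=1-1/\Lambda$. For $p\in K$ and large $m$, (B3) and (C2), applied to the tree with the nearest target point, give
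$$\log\mathcal G_m(2;p)\ge m^{2/3}-C\sqrt m\log m .$$

*Other fillings.* Replace the contacts by arbitrary admissible trees. Iterating (A2) gives $|\rho_j-\rho_j'|_\omega\le C2^{-j}$ at height $j$ on every path. Since $\rho_j,\rho_j'\ge c\omega$, the ratio $\prod_j\rho_j/\rho'_j$ lies between two positive constants. So $\mathcal G_m$ changes by a bounded factor, and (6) and (7) hold for large $m$. ∎

## Appendix D: Extended states on a branch

On the closed upper half-plane put
$$\chi(\Gamma)=\frac{\Gamma-i}{\Gamma+i},\qquad\tau=1-|\chi|^2 .$$
Then $0\le\tau\le1$, and $\tau$ vanishes on $\mathbb R$. For $M\in SL_2(\mathbb R)$ acting as a Möbius map,
$$\tau(M\cdot i)=\frac4{(\|M\|+\|M\|^{-1})^{2}}\ge\|M\|^{-2}. \tag{D1}$$

Say that a probability measure *represents* $\Gamma$ if it gives $\chi^k$ the mean $\chi(\Gamma)^k$ for every $k\ge0$. The Cauchy law $c_\Gamma$ is the only measure on $\mathbb R$ that does so. This mean-value property is the one behind Lloyd's model [18].

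Let $\Psi$ be the root value of a finite tree at real energy, as a function of the values in its sockets. Then $\chi\circ\Psi$ is bounded and holomorphic on a product of half-planes. Replace the socket values $\Gamma_x$ by independent samples $\hat\Gamma_x$ from representing measures, chosen independently of the potentials above the sockets. Then
$$\mathbb E\big[\chi(\Psi(\hat\Gamma))^k\,\big|\,V,\Gamma\big]=\chi(\Psi(\Gamma))^k. \tag{D2}$$
To see this, multiply the variables $\chi(\Gamma_x)$ by $r<1$, expand in a power series, and let $r\uparrow1$. Almost surely no denominator in (2) vanishes, so dominated convergence applies.

Fix $p\in K$, stop the branch at generation $N$, and fill the last sockets with contacts. At each backbone vertex let $\tilde\Gamma$ be the resulting real value. Let $\Gamma^c$ be the value obtained when every contact is replaced by the constant $it$. By (D2), conditionally on $V$ the variable $\tilde\Gamma$ has density $c_{\Gamma^c}$.

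Put $\tau_m=\mathbb E\,\tau(\Gamma^c)$ at a root of generation $m$, so that $\tau_{N+1}=\tau(it)$.

**Lemma 5.** *If $F_m(K)$ has $\mathcal N_m$ sockets and $0\le\epsilon\le\tau_{m+1}/4$, then*
$$\tau_m\ge\epsilon\,\mathcal G_m(2;p)-\epsilon^2\mathcal N_m^2 .$$

*Proof.* Harnack's inequality gives $c_\Gamma\ge\frac14\tau(\Gamma)\,c_i$. For each socket put $\epsilon_x=\epsilon\,\tau(\Gamma_x^c)/\tau_{m+1}$. Given $\Gamma^c_x$, declare $x$ *open* with probability $\epsilon_x$, independently for different sockets.

- If $x$ is open, set $\hat\Gamma_x=i$ and draw $\tilde\Gamma_x$ from $c_i$.
- Otherwise draw $\hat\Gamma_x=\tilde\Gamma_x$ from $(c_{\Gamma_x^c}-\epsilon_xc_i)/(1-\epsilon_x)$.

The $\tilde\Gamma_x$ are independent and have the correct real law. Each socket is open with unconditional probability $\epsilon$. The conditional law of $\hat\Gamma_x$ is $\epsilon_x\delta_i+c_{\Gamma_x^c}-\epsilon_xc_i$, which represents $\Gamma_x^c$. By (D2) and Jensen's inequality,
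$$\tau_m\ge\mathbb E\,\tau(\Psi(\hat\Gamma)).$$

Build $M_x$ from the real values $\tilde\Gamma_y$, $y\ne x$. It is independent of whether $x$ is open. If $x$ is the only open socket, then $\Psi(\hat\Gamma)=M_x\cdot i$. Using (D1) and $\|M_x\|\ge1$,
$$\tau_m\ge\sum_x\Big(\epsilon\,\mathbb E\|M_x\|^{-2}-\sum_{y\ne x}\mathbb P(x\text{ and }y\text{ are open})\Big).\qquad∎$$

*Proof of Proposition 2(a).* Choose $C_2>0$ with $\mathcal N_m\le e^{C_2m}$, and put $\epsilon_m=e^{-2C_2m}$. By (6) we can take $m_0$ so large that $\mathcal G_m(2;p)\ge1+4e^{2C_2}$ for all $m\ge m_0$ and $p\in K$.

For large $N$ we have $\tau_{N+1}\ge\epsilon_{N+1}$. If $\tau_{m+1}\ge\epsilon_{m+1}$, then Lemma 5 with $\epsilon=\epsilon_{m+1}/4$ gives
$$\tau_m\ge\tfrac14\epsilon_{m+1}\big(\mathcal G_m(2;p)-1\big)\ge\epsilon_m .$$
Hence $\tau_{m_0}\ge\epsilon_{m_0}$, uniformly in $p\in K$ and large $N$.

Now fix $\lambda$ and let the energy be complex. At the root, $\chi(\Gamma^c(z))$ is rational and bounded in the upper half-plane. So $\tau(\Gamma^c(z))$ dominates the Poisson integral of its boundary values, and
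$$\mathbb E\,\tau(\Gamma^c(z))\ge\epsilon_{m_0}\int_{K^\lambda}c_z(E')\,dE' .$$
For $\operatorname{Im}z>0$, the value $\Gamma^c(z)$ is the average over the contacts of a self-adjoint finite-volume Green function. By the Combes–Thomas estimate it converges, as $N\to\infty$, to $\Gamma_o(z)$ on $\mathcal B(K)$.

The inequality passes to this limit. Letting $\eta\downarrow0$ gives $\mathbb E\,\tau(\Gamma_o(E+i0))\ge\epsilon_{m_0}$ for almost every $E\in K^\lambda$. So (ac) has positive probability, and therefore probability 1. ∎

*Proof of Proposition 2(b).* On $\mathcal B(K)$ consider
$$\lambda\mapsto\int_{K^\lambda}\mathbb E\,\big(1+\Theta_o(E+i\eta)\big)^{-1}dE .$$
The integrand is continuous in $p$ by the Combes–Thomas estimate, and $K$ is compact. So this function is upper semicontinuous. By part (a) it decreases to zero as $\eta\downarrow0$, and by Dini's theorem it does so uniformly on $J$.

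Write $\Theta^{(N)}$ for the root value on $\mathcal B_N(K)$. At fixed $\eta$,
$$\Theta^{(N)}(E)\ge\Theta^{(N)}(E+i\eta)\ge\Theta_o(E+i\eta)-o(1)\qquad(N\to\infty), \tag{D3}$$
uniformly in $p$ and $V$. Let $N\to\infty$ and then $\eta\downarrow0$, and apply Markov's inequality. ∎

## Appendix E: Localized states on a branch

We use fractional moments, as in [19]. First we show that for $0<s<1$ the matrix $M$ of a complete path through a filter satisfies
$$\sup_{\|e\|=1}\mathbb E\|Me\|^{-s}\le C_s\,\mathbb E\|M\|^{-s}. \tag{E1}$$

If $v$ has density at most $C\omega$, the substitution $v=\tan\theta$ gives
$$\mathbb E|\alpha+\beta v|^{-s}\le C_s\max(|\alpha|,|\beta|)^{-s}\qquad(\alpha,\beta\in\mathbb R).$$
For unit vectors $e$ and $f$,
$$f\cdot T(v_2)T(v_1)e=-f\cdot e+v_1f_1e_2-v_2f_2e_1+v_1v_2f_2e_2 .$$
The largest of these four coefficients is bounded below in modulus, since $\sum_{i,j}(f_ie_j)^2=1$. Two uses of the one-variable bound give $\mathbb E|f\cdot T(v_2)T(v_1)e|^{-s}\le C_s$.

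Write $M=M'T(v_2)T(v_1)$, and let $f$ be the direction most expanded by $M'$. It follows that $\mathbb E\|Me\|^{-s}\le C_s\,\mathbb E\|M'\|^{-s}$. By independence and submultiplicativity of the norm, $\mathbb E\|M\|^{-s}\ge c\,\mathbb E\|M'\|^{-s}$. This proves (E1).

For a single factor at any vertex, pendants included, $\|T^{-1}\|=\|T\|$ gives
$$\sup_{\|e\|=1}\mathbb E\|T(v)e\|^{-s}\le\mathbb E(1+|v|)^s\le C_s. \tag{E2}$$

*Proof of Proposition 2(c).* On $\mathcal B_N(K)$ let $\psi=(H_\lambda-E)^{-1}|o\rangle$. Then $|\psi(y)|$ is the product of the $|\Gamma_x|$ along the path from $o$ to $y$. By (5),
$$|\psi(y)|\le\langle\Gamma_o\rangle\,\|Me\|^{-1},\qquad e=(\Gamma_y,1)/\langle\Gamma_y\rangle,$$
where $M$ is the product over the strict ancestors of $y$ and is independent of $e$.

Suppose $y$ lies in generation $m$, counting the final filling as generation $N+1$. Then $M$ is a product of independent matrices: one complete filter path for each generation $i<m$, and at most $Cm$ single factors. Integrate them from the top down, using (E1) and (E2). Each copy of $F_m(K)$ has at most $e^{Cm}$ vertices, so summing over $y$ gives
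$$\mathbb E\sum_y\Big|\frac{\psi(y)}{\langle\Gamma_o\rangle}\Big|^s\le\sum_{m=m_0}^{N+1}C_s^{\,m}\prod_{i=m_0}^{m-1}\mathcal G_i(s;p). \tag{E3}$$

Let $\operatorname{dist}(p,K)\ge\delta$. Choose $s=s(\delta)\in[s_0,1)$ so close to 1 that (7) gives
$$\mathcal G_i(s;p)\le\exp\big(Ci^{2/3}-\tfrac12c\delta^2i\big).$$
The $m$th term of (E3) is then at most $\exp(C_\delta m^{5/3}-\frac14c\delta^2m^2)$. So the sum is bounded in terms of $\delta$ alone.

Since $\|\psi\|^s\le\sum_y|\psi(y)|^s$ and $s\ge\frac12$, this bounds $\mathbb E(\|\psi\|/\langle\Gamma_o\rangle)^{1/2}$. Also $\mathbb E\langle\Gamma_o\rangle^{1/2}\le C$. The Cauchy–Schwarz inequality gives $\mathbb E\|\psi\|^{1/4}\le C_*(\delta)$, which is the claim for $\mathcal B_N(K)$.

For $\mathcal B(K)$, (D3) gives $\Theta_o\le\liminf_N\Theta^{(N)}$, and Fatou's lemma completes the proof. ∎
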